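\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\matr}[1]{\boldsymbol{#1}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Short Proof of Strong Convergence for the Random Actions Model on Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Random Actions model, each agent draws a binary action with probability given by its opinion, independently of the others given the past, and then moves its opinion a fraction \(\alpha\in(0,1)\) of the way towards a weighted average of the actions it observes. Abrahamsson, Danev and Larsson proved that on a finite, strongly connected network the opinions almost surely all tend to \(0\) or all tend to \(1\). We give a proof based on two identities, which uses neither the martingale convergence theorem nor estimates near the corners of the opinion cube. It also shows that the actions are unanimous and constant after a finite time. As consequences we recover convergence in \(r\)th mean and the consensus criterion for reducible networks.
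\end{abstract}

\section{Introduction}
In the classical model of DeGroot \cite{degroot}, agents repeatedly average the opinions of their neighbors. Models with continuous opinions and discrete actions \cite{martins} assume instead that opinions are private and only actions are seen. Leshem and Scaglione \cite{LS} proposed a random model of this kind, in which agent \(i\) takes the action \(a_{t,i}\sim\mathrm{Bernoulli}(x_{t,i})\) at time \(t\) and the opinions evolve by
\begin{equation}\label{eq:update}
\matr{x}_{t+1}=(1-\alpha)\matr{x}_t+\alpha\matr{W}\matr{a}_t ,
\end{equation}
where \(\alpha\in(0,1)\) and \(\matr{W}\) is a stochastic matrix. Following \cite{ADL}, we call it the Random Actions (RA) model.

Theorem 1 of \cite{LS} asserts that on a strongly connected network \(\matr{x}_t\) converges almost surely to the all-zero vector \(\matr{0}\) or the all-one vector \(\matr{1}\). Abrahamsson, Danev and Larsson \cite{ADL} identified a gap in the argument and proved the theorem by way of seven lemmas. They also treated reducible networks, having earlier studied the case of a stubborn agent \cite{ADL19}.

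Closely related results are known for interacting reinforced processes. There the actions have probabilities \(\matr{W}\matr{z}_t\), where \(\matr{z}_{t+1}=(1-r_t)\matr{z}_t+r_t\matr{a}_t\). If \(r_t=\alpha\), then \(\matr{x}_t=\matr{W}\matr{z}_t\) is an RA process whose initial state lies in the image of \([0,1]^N\) under \(\matr{W}\). Crimaldi, Dai Pra, Louis and Minelli \cite{CDLM} study mean-field interaction. Aletti, Crimaldi and Ghiglietti \cite{ACG} characterize almost sure synchronization for irreducible \(\matr{W}\) and general step sizes, by splitting the process into three spectral components, and in \cite{ACG2} they study when the common limit is \(0\) or \(1\).

More broadly, Sarwate and Javidi \cite{SJ} analyze agents who exchange random samples of their opinions. Arieli, Babichenko and Mueller-Frank \cite{ABM} obtain agreement in finite time on strongly connected networks for discretized DeGroot updating with random decision rules.\footnote{Our account of \cite{ABM} relies on its abstract, and we make no comparison with its proofs.}

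\section{Contributions}
Our contribution is a short proof of \cite[Theorem 1]{ADL} under the same assumptions: an irreducible \(\matr{W}\), periodic or not, any \(\alpha\in(0,1)\), and any initial distribution. The idea is to follow the actions, which take finitely many values, instead of the opinions. The actions satisfy a DeGroot recursion up to an error that tends to zero. Being discrete, they must eventually satisfy it exactly, and its only binary solutions are the two consensus states.

Several ingredients come from earlier work. The weighted average \(\matr{\pi}^T\matr{x}_t\) and the variance of its increments are used in \cite{LS}. The differences \(\matr{a}_t-\matr{x}_t\), and the fact that their coordinates are uncorrelated, appear in the appendix of \cite{ADL}. Summing the variances over time is the usual \(L^2\) computation for a bounded martingale. For a single agent, summable variances are used in \cite[Proposition 2.2]{CDLM} to show that the action is eventually constant. In view of that result and \cite{ABM}, we do not claim agreement in finite time as a new phenomenon. What we have not seen elsewhere is the passage to an exact recursion for the actions through identity \eqref{eq:key} below. No result from these papers is assumed in our proofs.

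Section \ref{sec:model} defines the model. Section \ref{sec:results} proves the theorem and then treats reducible networks. Section \ref{sec:comparison} compares the proof with the earlier ones, Section \ref{sec:discussion} examines the assumptions, and Section \ref{sec:conclusions} concludes.

\section{Models and Definitions}\label{sec:model}
\subsection{The RA model}
There are \(N\) agents, and time runs over \(t\in\mathbb{N}=\{1,2,\dots\}\). We fix \(\alpha\in(0,1)\) and a non-negative \(N\times N\) matrix \(\matr{W}=(w_{ij})\) whose rows sum to one. The network has an edge from \(j\) to \(i\) when \(w_{ij}>0\), and \(\matr{W}\) is \emph{irreducible} when this network is strongly connected. The opinions \(\matr{x}_t\in[0,1]^N\) and the actions \(\matr{a}_t\in\{0,1\}^N\) are related by \eqref{eq:update}. As in \cite{LS}, we write
\begin{equation*}
\matr{W}_\alpha=(1-\alpha)\matr{I}+\alpha\matr{W}.
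\end{equation*}

\subsection{Probability model}
The initial vector \(\matr{x}_1\) has an arbitrary distribution on \([0,1]^N\). Let \(\F_t\) be the \(\sigma\)-algebra generated by \(\matr{x}_1,\matr{a}_1,\dots,\matr{a}_{t-1}\), so that \(\matr{x}_t\) is \(\F_t\)-measurable. Conditionally on \(\F_t\), the actions \(a_{t,1},\dots,a_{t,N}\) are independent, and
\begin{equation*}
\P(a_{t,i}=1\mid\F_t)=x_{t,i}.
\end{equation*}

\section{Results}\label{sec:results}
The proof has two steps. The first shows that the difference between action and opinion tends to zero almost surely. The second is deterministic, and shows that every sample path with this property reaches consensus.

The only preparation is the existence of a positive stationary distribution. This lemma and Lemma \ref{lem:Q} are textbook facts about stochastic matrices, proved in the appendix for completeness.

\begin{lem}\label{lem:pi}
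If \(\matr{W}\) is irreducible, there is a vector \(\matr{\pi}\) with positive entries summing to one such that \(\matr{\pi}^T\matr{W}=\matr{\pi}^T\).
\end{lem}

\begin{thm}\label{thm:main}
Consider the RA model with \(\matr{W}\) irreducible, \(\alpha\in(0,1)\) and any initial distribution. Almost surely there are a random time \(\tau<\infty\) and a random \(c\in\{0,1\}\) such that, for all \(t\ge\tau\),
\begin{equation}\label{eq:main}
\matr{a}_t=c\matr{1}
\quad\text{and}\quad
\|\matr{x}_t-c\matr{1}\|_\infty\le(1-\alpha)^{t-\tau}.
\end{equation}
In particular, \(\matr{x}_t\to c\matr{1}\) almost surely.
\end{thm}

\begin{proof}
\emph{Step 1.} Put \(\matr{y}_t=\matr{a}_t-\matr{x}_t\), so that \(\E\{\matr{y}_t\mid\F_t\}=\matr{0}\). Conditioning on \(\F_t\) gives \(\E\{y_{s,j}\,y_{t,i}\}=0\) whenever \(s\le t\) and \((s,j)\ne(t,i)\): if \(s<t\) the first factor is \(\F_t\)-measurable, and if \(s=t\) the factors are conditionally independent.

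By \eqref{eq:update} and Lemma \ref{lem:pi}, \(\matr{\pi}^T\matr{x}_{t+1}-\matr{\pi}^T\matr{x}_t=\alpha\matr{\pi}^T\matr{y}_t\). Sum this over \(t\le n\), square, and take expectations. The cross terms vanish, and \(\matr{\pi}^T\matr{x}_t\in[0,1]\), so
\begin{equation}\label{eq:sum}
\alpha^2\sum_{t=1}^{n}\sum_{i=1}^N\pi_i^2\,\E\{y_{t,i}^2\}
=\E\{(\matr{\pi}^T\matr{x}_{n+1}-\matr{\pi}^T\matr{x}_1)^2\}\le1 .
\end{equation}
Since \(n\) is arbitrary and \(\pi_i>0\), each series \(\sum_t y_{t,i}^2\) has finite expectation. It is therefore finite almost surely, and so \(\matr{y}_t\to\matr{0}\) almost surely.

\emph{Step 2.} Fix a sample path on which \(\matr{y}_t\to\matr{0}\). Substituting \(\matr{x}=\matr{a}-\matr{y}\) on both sides of \eqref{eq:update} gives
\begin{equation}\label{eq:key}
\matr{a}_{t+1}-\matr{W}_\alpha\matr{a}_t=\matr{y}_{t+1}-(1-\alpha)\matr{y}_t .
\end{equation}
The right side tends to \(\matr{0}\), while the left side takes only finitely many values. Hence the left side equals \(\matr{0}\) from some time \(\tau\) on. That is, for all \(t\ge\tau\) and all \(i\),
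\begin{equation*}
a_{t+1,i}=(1-\alpha)a_{t,i}+\alpha\sum_{j=1}^N w_{ij}a_{t,j}.
\end{equation*}
A weighted average of zeros and ones can equal \(0\) or \(1\) only if every term of positive weight has that value. Thus
\begin{equation}\label{eq:equal}
a_{t+1,i}=a_{t,i},\quad\text{and}\quad a_{t,i}=a_{t,j}\ \text{ if } w_{ij}>0 .
\end{equation}
The network is strongly connected, so \(\matr{a}_t=c\matr{1}\) for one \(c\in\{0,1\}\) and all \(t\ge\tau\). For these \(t\), \eqref{eq:update} reads \(\matr{x}_{t+1}-c\matr{1}=(1-\alpha)(\matr{x}_t-c\matr{1})\), which gives \eqref{eq:main}.
\end{proof}

In \cite{ADL} the theorem is phrased in terms of the events
\begin{equation*}
C_t^{\matr{m}}(\delta)=\{\|\matr{x}_t-\matr{m}\|_\infty<\delta\},\qquad \matr{m}\in\{\matr{0},\matr{1}\}.
\end{equation*}
That formulation follows at once.

\begin{cor}[{\cite[Theorem 1]{ADL}}]\label{cor:ADL}
Under the assumptions of Theorem \ref{thm:main}, given \(\epsilon,\delta>0\) there is a deterministic time \(t_{\epsilon,\delta}\) such that
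\begin{equation*}
\P\left(\bigcap_{s=0}^S C^{\matr{0}}_{t_{\epsilon,\delta}+s}(\delta)\right)
+\P\left(\bigcap_{s=0}^S C^{\matr{1}}_{t_{\epsilon,\delta}+s}(\delta)\right)>1-\epsilon
\end{equation*}
for all \(S\in\mathbb{N}\).
\end{cor}

\begin{proof}
Take the least \(\tau\) for which \eqref{eq:main} holds. Choose \(n,k\in\mathbb{N}\) with \(\P(\tau\le n)>1-\epsilon\) and \((1-\alpha)^k<\delta\), and put \(t_{\epsilon,\delta}=n+k\). By \eqref{eq:main}, the event \(\{\tau\le n\}\) is contained in the union of the two intersections.
\end{proof}

This completes the proof of the main theorem of \cite{ADL}. The rest of the section derives the other convergence results of that paper.

\subsection{Consensus results for reducible networks}
Let \(\matr{W}\) now be any stochastic matrix. As in \cite{ADL}, a strongly connected component is \emph{maximal} if no edge enters it from outside. Let \(R\) be the union of the maximal components and \(U\) the set of remaining agents. A subscript \(U\) denotes restriction to the coordinates in \(U\).

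\begin{lem}\label{lem:Q}
If \(U\ne\emptyset\) and \(\matr{Q}=(\matr{W}_\alpha)_{UU}\), then \(\sum_{k\ge0}\matr{Q}^k\) converges.
\end{lem}

The contraction of this block was used for a stubborn agent in \cite{ADL19}. Here it applies because, by Theorem \ref{thm:main}, the agents in \(R\) eventually stop changing their actions.

\begin{thm}[{cf.\ \cite[Theorem 2]{ADL}}]\label{thm:reducible}
Consider the RA model with any stochastic \(\matr{W}\) and \(\alpha\in(0,1)\).

(i) In each maximal component, the opinions converge almost surely to a common limit in \(\{0,1\}\).

(ii) Let \(c\in\{0,1\}\). Outside a null set, \(\matr{x}_t\to c\matr{1}\) if and only if every maximal component has the limit \(c\).
\end{thm}

\begin{proof}
Each maximal component is itself an RA model with an irreducible matrix, so Theorem \ref{thm:main} gives (i). In (ii), only the ``if'' part with \(U\neq\emptyset\) needs proof. Exchanging the labels of the two actions, we may assume \(c=0\).

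Fix \(n\in\mathbb{N}\). For \(t\ge n\), let \(A_t\in\F_t\) be the event that \(a_{s,i}=0\) for all \(i\in R\) and \(n\le s<t\), and put \(\matr{u}_t=\E\{\matr{x}_{t,U}\,\mathbb{I}_{A_t}\}\), where \(\mathbb{I}\) denotes an indicator. On \(A_{t+1}\), the agents in \(R\) contribute nothing to the update at time \(t\). Since \(A_{t+1}\subseteq A_t\), we obtain, entrywise,
\begin{equation*}
\matr{u}_{t+1}\le
\E\{((1-\alpha)\matr{x}_{t,U}+\alpha\matr{W}_{UU}\matr{a}_{t,U})\,\mathbb{I}_{A_t}\}
=\matr{Q}\matr{u}_t .
\end{equation*}
By Lemma \ref{lem:Q}, the series \(\sum_{t\ge n}\matr{x}_{t,U}\,\mathbb{I}_{A_t}\) has finite expectation. Hence \(\matr{x}_{t,U}\to\matr{0}\) almost surely on the event \(B_n=\bigcap_{t\ge n}A_t\) that all agents in \(R\) take action \(0\) from time \(n\) on. By Theorem \ref{thm:main}, the event that every maximal component has the limit \(0\) equals \(\bigcup_n B_n\) up to a null set.
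\end{proof}

\begin{cor}[{cf.\ \cite[Corollaries 1 and 2]{ADL}}]
Suppose that all maximal components almost surely have the same, possibly random, limit \(c\). Then \(\matr{x}_t\to c\matr{1}\) almost surely and in \(r\)th mean for every \(r>0\). This applies when \(\matr{W}\) is irreducible. It also applies when every agent can be reached from a stubborn agent, meaning an agent \(k\) with \(w_{kk}=1\) and \(x_{1,k}\in\{0,1\}\).
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:reducible} and then bounded convergence. In both special cases there is only one maximal component.
\end{proof}

\section{A Comparison with the Proofs in \cite{LS} and \cite{ADL}}\label{sec:comparison}
Both earlier arguments apply the martingale convergence theorem to \(\matr{\pi}^T\matr{x}_t\) and then use dominated convergence to obtain
\begin{equation}\label{eq:weak}
\E\{y_{t,i}^2\}=\E\{x_{t,i}(1-x_{t,i})\}\to0 .
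\end{equation}
Section V of \cite{ADL} raises two objections to the way \cite{LS} continues. First, \eqref{eq:weak} does not give almost sure convergence. Second, even \(x_{t,i}(1-x_{t,i})=0\) for all \(t\) does not by itself prevent \(x_{t,i}\) from alternating between \(0\) and \(1\).

The proof in \cite{ADL} therefore goes through convergence in probability. It shows that \(\matr{x}_t\) is probably near a corner of the cube, bounds the probability of each of the \(2^N-2\) mixed corners, and finally uses an infinite product to bound the probability of staying near \(\matr{0}\) or \(\matr{1}\) forever.

Table \ref{table:comparison} shows what replaces these stages. Equation \eqref{eq:sum} says that the quantities in \eqref{eq:weak} are summable, which meets the first objection without any martingale limit. Identity \eqref{eq:key} meets the second, and it excludes mixed corners in the same step. Unlike the approach of \cite{ACG}, which is designed for general step sizes, the proof needs no information about the period of \(\matr{W}\) or its eigenvalues other than \(1\).

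\begin{table}[t]
\caption{The stages of the proof in \cite{ADL} and their replacements.}
\label{table:comparison}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.2cm}|p{3.2cm}|p{2cm}}
Task & Proof in \cite{ADL} & This paper\\
\hline
The randomness dies out & Martingale convergence; Lemmas 6, 7, 1 and 2 & Equation \eqref{eq:sum}\\
\hline
Neighbors agree & Lemmas 3 and 4 & Identity \eqref{eq:key}\\
\hline
Agreement lasts & Lemma 5 and the proof of Theorem 1 & Identity \eqref{eq:key}
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}
\subsection{On the role of the assumptions}
Conditional independence is used only to remove the cross terms in \eqref{eq:sum}, so Theorem \ref{thm:main} remains true if the actions are merely pairwise uncorrelated given \(\F_t\). Some such condition is needed. If \(N=2\), all weights and initial opinions equal \(1/2\), and a fair coin assigns opposite actions to the two agents at each step, then the opinions never move.

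The condition \(\alpha<1\) gives \(a_{t,i}\) a positive weight in the average leading to \eqref{eq:equal}. It cannot be dropped either. If \(\alpha=1\), \(N=2\), \(w_{12}=w_{21}=1\) and \(\matr{x}_1=(1,0)^T\), the agents swap opinions forever.

\subsection{On time-variant step sizes}
Section VI-A of \cite{ADL} asks about step sizes that vary with time. For reinforced processes this question is studied in \cite{ACG}. Our proof covers the RA model with irreducible \(\matr{W}\), any initial distribution, and deterministic step sizes \(\alpha_t\in[\eta,1-\eta]\) for a fixed \(\eta>0\).

Indeed, \eqref{eq:sum} holds with \(\alpha_t^2\ge\eta^2\) inside the sum, so again \(\matr{y}_t\to\matr{0}\) almost surely. Identity \eqref{eq:key} holds with \(\alpha_t\) in place of \(\alpha\), and the \(i\)th entry of its left side is
\begin{equation*}
(1-\alpha_t)(a_{t+1,i}-a_{t,i})+\alpha_t\sum_{j=1}^N w_{ij}(a_{t+1,i}-a_{t,j}).
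\end{equation*}
No two of these terms have opposite signs. The entry is therefore either zero or at least \(\eta w\) in absolute value, where \(w\) is the smallest positive entry of \(\matr{W}\). Since it tends to zero, it is eventually zero. The rest of Step 2 then gives \eqref{eq:main} with \(1-\eta\) in place of \(1-\alpha\). We make no claim for step sizes that approach \(0\) or \(1\).

\section{Conclusions}\label{sec:conclusions}
On a strongly connected network with \(\alpha\in(0,1)\), almost sure consensus in the RA model follows from two facts. The sampling errors \(y_{t,i}\) contribute orthogonally to a bounded quantity, so they tend to zero. Once they are small, the binary actions obey the DeGroot recursion exactly, which forces them to be unanimous and constant.

\appendix
Both arguments below are standard.

\begin{proof}[Proof of Lemma \ref{lem:pi}]
Since \(\matr{W}\matr{1}=\matr{1}\), the matrix \(\matr{W}-\matr{I}\) is singular. So there is a real vector \(\matr{v}\) with \(\matr{v}^T\matr{W}=\matr{v}^T\) and \(\sum_j|v_j|=1\). Put \(\pi_j=|v_j|\). Then \(\pi_j\le\sum_i\pi_iw_{ij}\) for every \(j\). Both sides sum to one over \(j\), so equality holds throughout. In particular, \(\pi_i>0\) and \(w_{ij}>0\) imply \(\pi_j>0\), and irreducibility makes every entry positive.
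\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
Every agent in \(U\) is reached from \(R\) by a path with at most \(N\) edges, and \(\matr{W}_\alpha\) has a positive diagonal. Hence each row of the stochastic matrix \(\matr{W}_\alpha^N\) indexed by \(U\) has a positive entry in a column indexed by \(R\). Since \(\matr{Q}^N\le(\matr{W}_\alpha^N)_{UU}\) entrywise, the largest row sum \(\rho\) of \(\matr{Q}^N\) is less than one. The row sums of \(\matr{Q}^k\) are at most \(\rho^{\lfloor k/N\rfloor}\), which is summable in \(k\).
\end{proof}

\end{document}
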